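# A Gaussian correlation inequality for suprema of symmetric bounded empirical processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the Gaussian correlation inequality, in approximate form, to sums $S$ of $n$ independent symmetric random vectors of norm at most one. No condition on dimension or entropy is imposed. If $\mathbb E\|S\|=o(n/\sqrt{\log n})$, the inequality holds up to an error $o(1)$ once the sets are enlarged by $o(\sqrt n)$. This follows from a nonasymptotic inequality which also covers moderate deviations and the scale of the weak variance. At that scale, the exponent $1/2$ of the logarithm cannot be lowered.

**Keywords:** correlation inequalities; empirical processes; Rademacher sums; maximum principle.

**AMS MSC 2010:** 60E15; 60B11.

## 1 Introduction

Consider independent observations $\xi_1,\dots,\xi_n$ and a finite class $\mathcal F$ of measurable functions with values in $[-1,1]$. Put $X_k:=(f(\xi_k))_{f\in\mathcal F}$ and $S:=X_1+\dots+X_n$, and give $\mathbb R^{\mathcal F}$ the maximum norm. We assume that each $X_k$ is symmetric, as is the case for Rademacher processes and bounded symmetric multiplier processes. We study the joint law of

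$$Z_i:=\max_{f\in\mathcal F_i}\Big|\sum_{k=1}^nf(\xi_k)\Big|,\qquad i=1,2,$$

where $\mathcal F_1,\mathcal F_2\subset\mathcal F$. The only information used on the class is

$$M:=\mathbb E\|S\|,\qquad \sigma^2:=\sup_{\|x^*\|\le1}\mathbb E[x^*(S)^2].\tag{1.1}$$

For a single supremum, the inequalities of Bousquet [2] and Klein and Rio [5] have the Gaussian variance factor as soon as $M=o(\sigma^2)$. In the i.i.d. case, Marchina [6] compares a supremum with classical random variables. He splits each martingale increment into a linear term and a nonnegative remainder, and controls the remainder by expected suprema, whatever the past. We use remainders of the same kind to determine when two suprema also inherit the Gaussian *dependence*.

For Gaussian processes, Royen's theorem [12] states that $\{Z_1\le a_1\}$ and $\{Z_2\le a_2\}$ are nonnegatively correlated. Other proofs and extensions are given in [8, 9, 14], and Gaussian mixtures are treated in [4]. For random signs the exact statement is false, as the events $\{\varepsilon_1+\varepsilon_2=0\}$ and $\{\varepsilon_1-\varepsilon_2=0\}$ show.

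An approximate statement follows from Royen's theorem whenever Gaussian approximation applies; see [3] for recent results. This route is limited. For independent Rademacher coordinates and $n^{2/3}\ll\log|\mathcal F|\ll n$, the supremum and its Gaussian counterpart differ by much more than $\sqrt n$. Our result covers all classes with $\log|\mathcal F|=o(n/\log n)$, and arbitrarily large classes provided $M$ is small.

Below, $C$ and $c$ are positive absolute constants which may change between lines, as are the constants in $O(\cdot)$. We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure and $K(\cdot|\cdot)$ for relative entropy. The $\varepsilon_k$ are independent random signs. We shall use the following known facts.

**Proposition 1.1.**

(i) (Marton [7]; see [1, Chapter 8].) If $\pi$ is a product measure on $\{-1,1\}^n$ and $h$ is convex and $L$-Lipschitz on $\mathbb R^n$, then $|\nu(h)-\pi(h)|\le CL\sqrt{K(\nu|\pi)}$ for every probability $\nu$.

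(ii) (Talagrand [13].) A vector $g$ with law $\nu$ can be coupled with $g^0\sim\gamma$ so that $\mathbb E|g-g^0|^2\le2K(\nu|\gamma)$.

(iii) (Maurey and Pisier [10].) For Lipschitz $h$ and $q\ge2$, $\|h-\gamma(h)\|_{L^q(\gamma)}\le C\sqrt q\,\|\nabla h\|_{L^q(\gamma)}$.

(iv) ([1, Section 3.3, Theorems 6.12 and 11.8].) Let the $X_k$ be independent and symmetric, with $\|X_k\|\le1$. The variables $M_X:=\mathbb E_\varepsilon\|\sum\varepsilon_kX_k\|$ and $\sigma_X^2:=\sup_{\|x^*\|\le1}\sum x^*(X_k)^2$ are self-bounding. Hence each satisfies $\log\mathbb Ee^{sY}\le(e^s-1)\mathbb EY$ for $s\ge0$. Moreover, $\mathbb EM_X=M$ and $\mathbb E\sigma_X^2\le\sigma^2+CM$.

For matrices, $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The positive and negative parts of a symmetric matrix $A$ are $A_+$ and $A_-$.

## 2 Results

Let $X_1,\dots,X_n$ be independent symmetric random vectors in a separable Banach space, with $\|X_k\|\le1$. Let $S$ be their sum, and define $M,\sigma^2$ by (1.1).

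### 2.1 Correlation inequalities

**Theorem 2.1.** There are absolute constants $\lambda_0,C>0$ with the following property. Let $0<\lambda\le\lambda_0$, let $v>0$ satisfy $\max(\sigma^2,M)\le v\le n$, and set

$$\rho:=\lambda+M/v,\qquad\omega:=\rho\sqrt{\log(en)}.\tag{2.1}$$

Then, for all even, convex, 1-Lipschitz functions $F_1,F_2$,

$$\mathbb Ee^{-\lambda F_1(S)-\lambda F_2(S)}\ge\exp\Big(-C\lambda^2v\,\omega^{1/18}\log\frac{2n}v\Big)\,\mathbb Ee^{-\lambda F_1(S)}\,\mathbb Ee^{-\lambda F_2(S)}.$$

Thus the error is negligible at the natural scale $\lambda^2v$ when $\omega\log^{18}(2n/v)$ is small. The exponent $1/18$ has not been optimized.

Write $A^\delta$ for the set of points at distance at most $\delta$ from $A$. In the next statement, the space, the laws and the sets may all depend on $n$.

**Corollary 2.2.** Fix $t>0$.

(i) Let $v=v_n>0$ with $\sigma^2\le v\le n$, and let $h=h_n\ge1$. Assume that

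$$\frac{M+\sqrt{vh}}{v}\,\sqrt{\log n}\,\Big(\log\frac{2n}v\Big)^{18}\longrightarrow0.\tag{2.2}$$

Let $A_1,A_2$ be closed symmetric convex sets with $\mathbb P(S\in A_1)\mathbb P(S\in A_2)\ge e^{-h}$. Then, with $\delta=t\sqrt{vh}$,

$$\mathbb P(S\in A_1^\delta\cap A_2^\delta)\ge e^{-o(h)}\,\mathbb P(S\in A_1)\,\mathbb P(S\in A_2).$$

(ii) Assume that $M=o(n/\sqrt{\log n})$. Then, uniformly over closed symmetric convex sets,

$$\mathbb P\big(S\in A_1^{t\sqrt n}\cap A_2^{t\sqrt n}\big)\ge\mathbb P(S\in A_1)\,\mathbb P(S\in A_2)-o(1).$$

**Example 2.3** (Simultaneous bands). In the setting of the Introduction, and under the assumption of (ii),

$$\mathbb P(Z_1\le a_1+t\sqrt n,\ Z_2\le a_2+t\sqrt n)\ge\mathbb P(Z_1\le a_1)\,\mathbb P(Z_2\le a_2)-o(1).\tag{2.3}$$

This extends to any fixed number of suprema by induction, and to countable classes by monotone convergence. So the product rule for the joint level of several confidence bands is asymptotically valid after widening them by $o(\sqrt n)$.

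**Remark 2.4.** Symmetry cannot be replaced by centering. Take $\xi_k=(\varepsilon_k,U_k)$, with independent $U_k$ uniform on $n^3$ points. Let $\mathcal F_\pm$ consist of the functions $\frac12(\pm\varepsilon+\mathbf 1_T(U)-|T|n^{-3})$ with $|T|=\lceil n^{2/3}\rceil$. Then $M=O(n^{2/3})$. With probability tending to one, the two suprema equal $\frac12(|T|\pm\sum\varepsilon_k)+o(1)$, so (2.3) fails.

### 2.2 Optimality of the logarithm

One might expect $M=o(\sigma^2)$ to suffice, as it does for concentration. It does not.

**Theorem 2.5.** For all large $n$, there are i.i.d. observations and a finite class $\mathcal F=\mathcal F_1\cup\mathcal F_2$ as in the Introduction, with

$$\sigma^2\asymp\frac n{\log\log n},\qquad\frac M{\sigma^2}\le C\,\frac{(\log\log n)^{3/2}}{\sqrt{\log n}},$$

and reals $a_{1,n},a_{2,n}$, such that $\sigma^{-1}(Z_1-a_{1,n},Z_2-a_{2,n})$ converges in law to $(\Gamma,-\Gamma)$, where $\Gamma$ is centered Gaussian with variance $1/2$.

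**Remark 2.6.** For this example, the conclusion of Corollary 2.2 (i) fails with $v=\sigma^2$, $h=3$ and $t$ small. Hence (2.2) is optimal in this regime, up to a factor $(\log\log n)^{3/2+o(1)}$. The example does not decide whether $M=o(n)$ suffices at the slightly coarser scale $\sqrt n$ of (ii).

## 3 Proofs

We first work conditionally on the $X_k$, on the discrete cube. We show that the correlation matrix of a Gibbs measure with convex potential is nearly bounded above by the identity. A maximum principle turns this into a correlation inequality. Royen's theorem is not used.

### 3.1 Gibbs measures on the cube

In Sections 3.1–3.3, $\lambda\le\lambda_0$ with $\lambda_0$ small enough, and $\mathcal T$ is a symmetric subset of $[-1,1]^n$. Here $v>0$ and $M$ are any numbers with

$$\sup_{t\in\mathcal T}|t|^2\le v,\qquad\mathbb E\sup_{t\in\mathcal T}\langle t,\varepsilon\rangle\le M.$$

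Define $\rho,\omega$ by (2.1), and put $H:=\lambda^2v$. A function $w$ on $\{-1,1\}^n$ is *admissible* if there are vectors $p(x)\in\lambda\mathcal T$ with

$$w(x')-w(x)\ge\langle p(x),x'-x\rangle\quad\text{for all }x,x'.\tag{3.1}$$

Its restriction to a face of the cube is admissible with the same $\lambda,v,M$.

Let $x^{k\pm}$ be $x$ with its $k$-th coordinate set to $\pm1$. Define

$$\partial_kw:=\tfrac12\big(w(x^{k+})-w(x^{k-})\big),\qquad r_k:=p_k(x^{k+})-p_k(x^{k-}),\qquad s_k:=r_k+\lambda|\partial_kw|.$$

These functions do not depend on $x_k$. By (3.1), $p_k(x^{k-})\le\partial_kw\le p_k(x^{k+})$. Hence

$$0\le r_k\le2\lambda,\qquad|\partial_kw|\le\lambda,\qquad|p_k-\partial_kw|\le r_k.$$

Fix $y\in\mathbb R^n$. Let $\pi^y(x)\propto e^{\langle y,x\rangle}$, and let $x$ have law $\mu\propto e^{-w}\pi^y$. Write $m:=\mathbb Ex$ and $D_k:=1-m_k^2$, and let $\pi$ be the product measure with mean $m$. We have

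$$b_k:=\mathbb E[x_k\mid x_j,\ j\ne k]=\tanh(y_k-\partial_kw).$$

The logarithmic derivatives of $1\pm\tanh$ are bounded. Therefore $1\pm\tanh(y_k+a)=(1\pm m_k)(1+O(\lambda))$ for $|a|\le\lambda$, and

$$b_k=\tanh y_k-D_k\,\partial_kw\,(1+O(\lambda)).\tag{3.2}$$

Part (b) of the next lemma plays the role of [6, Lemma 3.1]. Uniformity in the past is replaced by uniformity in $y$.

**Lemma 3.1.** Let $\alpha^2:=\lambda^2\min(v,\sum_kD_k)\le H$. Then

(a) $\sum_kD_k\mathbb E(\partial_kw)^2\le C\alpha^2$ and $K(\mu|\pi)\le CH$;

(b) $\sum_kD_k\mathbb Er_k\le C\rho\lambda v$ and $\sum_kD_k\mathbb Es_k^2\le C\rho H$.

*Proof.* Given the other coordinates, each value of $x_k$ has probability at least $cD_k$. Thus $D_k\mathbb E(\partial_kw)^2\le C\mathbb Ep_k^2$. Together with $|p|^2\le H$ and $|\partial_kw|\le\lambda$, this proves the first bound. By tensorization of entropy,

$$K(\mu|\pi)\le K(\mu|\pi^y)\le C\sum_kD_k\mathbb E(\partial_kw)^2\le CH.$$

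Next, $\mathbb E[p_k(x_k-b_k)]=\frac12\mathbb E[(1-b_k^2)r_k]$. Therefore

$$c\sum_kD_k\mathbb Er_k\le\mathbb E\langle p,x-m\rangle+|\mathbb E\langle p,b-m\rangle|.$$

The last term is at most $CH$, by (3.2) and (a). The function $\sup_{t\in\mathcal T}\langle t,x-m\rangle$ has $\pi$-mean at most $2M$, by symmetrization and contraction. So Proposition 1.1 (i) bounds the first term by $2\lambda M+CH$. This proves the first part of (b). The second follows from $s_k^2\le4\lambda r_k+2\lambda^2(\partial_kw)^2$. $\square$

### 3.2 The correlation matrix

Put $\hat x_k:=(x_k-m_k)/\sqrt{D_k}$ and $V:=\operatorname{Cov}(\hat x)-I$. The diagonal of $V$ is zero. For symmetric $A$, define

$$\Psi(A):=\max_{0\preceq W\preceq I}\big\{\operatorname{tr}(WA)-\tfrac12\|W\|_2^2\big\}.$$

The maximum is attained at $W=\min(A_+,I)$, which satisfies $\|W\|_2^2\le2\Psi(A)$. An eigenvalue $a$ contributes $0$ if $a\le0$, $a^2/2$ if $0\le a\le1$, and $a-1/2$ if $a\ge1$.

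**Proposition 3.2.** For all admissible $w$ and all $y$,

$$\|V_-\|_2\le C\alpha,\qquad\Psi(V)\le C\min(\alpha^2,\ \omega^{1/9}H).$$

The proof uses three lemmas. The first allows us to discard coordinates.

**Lemma 3.3.** Let $G,B$ partition the coordinates. Let $V_G$ be the corresponding principal submatrix, and put $\alpha_B^2:=\sum_{k\in B}D_k\mathbb E(\partial_kw)^2$. Then

$$\Psi(V)\le2\Psi(V_G)+C\alpha_B^2.$$

Moreover, $\Psi(V)\le C\alpha^2$ and $\|V_-\|_2\le C\alpha$.

*Proof.* Let $\|A\|_{\rm op}\le2$. Testing $\Psi$ with $A^{\mathsf T}A/4$ gives $\mathbb E|A\hat x|^2\le2\|A\|_2^2+4\Psi(V)$. Suppose also that $A$ has zero diagonal, and zero rows outside $B$. By conditioning, (3.2) and Cauchy–Schwarz,

$$\Big|\sum_{k,j}A_{kj}V_{kj}\Big|=\Big|\sum_{k\in B}\mathbb E\Big[\frac{b_k-m_k}{\sqrt{D_k}}(A\hat x)_k\Big]\Big|\le C\alpha_B\big(\|A\|_2+\sqrt{\Psi(V)}\big).\tag{3.3}$$

Let $W$ attain $\Psi(V)$, and let $\Pi_B,\Pi_G$ be the coordinate projections. Apply (3.3) to $A=\Pi_B(W-\operatorname{diag}W)(I+\Pi_G)$. We get $\Psi(V)\le\Psi(V_G)+C\alpha_B\sqrt{\Psi(V)}$, which gives the first claim. Taking $G=\emptyset$ gives the second.

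Finally, $0\preceq V_-\preceq I$. With $A=V_--\operatorname{diag}V_-$, (3.3) gives $\|V_-\|_2^2\le C\alpha(\|V_-\|_2+\alpha)$. $\square$

The second lemma will control the large eigenvalues. It uses the sequential coupling of Marton [7].

**Lemma 3.4.** There is an absolute $C_0$ such that, for $C_0\lambda\le\delta\le1/4$ and every probability $\nu$ on the cube,

$$K(\nu|\mu)\ge(1-\delta)\sum_kK(\nu_k|\mu_k)-C\rho H/\delta,$$

where $\nu_k,\mu_k$ are the marginals.

*Proof.* Generate $x\sim\mu$ and $x'\sim\nu$ one coordinate at a time, coupling the conditional laws maximally. Let $\beta_k:=\mathbb E[x_k|x_{<k}]$ and $\beta'_k:=\mathbb E[x'_k|x'_{<k}]$. Given the joint past, $|x'_k-x_k|$ has mean $|\beta'_k-\beta_k|$. Given $(x_{\le k},x'_{\le k})$, the law of $x$ is $\mu(\cdot|x_{\le k})$.

Write $\beta_k=\tanh(y_k-\theta_k)$. Comparing the two conditional partition functions gives

$$e^{2x_k\theta_k}=\mathbb E[e^{2x_k\partial_kw}|x_{\le k}].$$

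Thus $|\theta_k|\le\lambda$, and

$$\big|\theta_k-\mathbb E[p_k(x)|x_{\le k}]\big|\le C\,\mathbb E[s_k|x_{\le k}]\le C\bar s_k,\qquad\bar s_k:=\mathbb E[s_k|x_{<k}].$$

The last inequality holds because changing $x_k$ multiplies the conditional density of $x_{>k}$ by at most $e^{4\lambda}$. By (3.1),

$$\nu(w)-\mu(w)\ge\sum_k\mathbb E\big[\theta_k(\beta'_k-\beta_k)-C\bar s_k|\beta'_k-\beta_k|\big].$$

Let $\mathrm{kl}(a',a)$ be the relative entropy between the laws on $\{-1,1\}$ with means $a'$ and $a$. The chain rule gives

$$K(\nu|\pi^y)-K(\mu|\pi^y)=\sum_k\mathbb E\big[\mathrm{kl}(\beta'_k,\beta_k)-\theta_k(\beta'_k-\beta_k)\big].$$

The left sides of the last two displays add up to $K(\nu|\mu)$. Since $\bar s_k/\delta$ is bounded and $1-\beta_k^2\le CD_k$, the variational formula for entropy yields

$$C\bar s_k|\beta'_k-\beta_k|\le\delta\,\mathrm{kl}(\beta'_k,\beta_k)+C'D_k\bar s_k^2/\delta.$$

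We conclude by Lemma 3.1 (b) and the joint convexity of $\mathrm{kl}$. $\square$

We now lift $x$ to Gaussian space. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define $t_k$ by $1-\Phi(t_k)=(1+m_k)/2$. Given $x$, let the $g_k$ be independent standard normals conditioned on $\operatorname{sign}(g_k-t_k)=x_k$.

Each $g_k$ is then standard normal. The law of $g$ has entropy $K(\mu|\pi)\le CH$ relative to $\gamma$. Also,

$$\mathbb E[g_k|x]=c_k\hat x_k,\qquad c_k:=2\varphi(t_k)/\sqrt{D_k}\ge c\sqrt{D_k}.$$

Hence $N:=\operatorname{Cov}(g)-I$ has entries $N_{jk}=c_jc_kV_{jk}$.

For an orthogonal projection $P$, put

$$\zeta_k:=\sum_{j\ne k}P_{kj}g_j,\qquad q_k(P):=|\zeta_k|+\sqrt{P_{kk}}.$$

The third lemma will control the small eigenvalues.

**Lemma 3.5.** If $P$ has rank $d$ and $\operatorname{tr}(PN)\le d$, then

$$\operatorname{tr}(PN)\le CH+C\lambda\min(d,\omega v)+C\sum_k\mathbb E[s_kq_k(P)].$$

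*Proof.* Write $q_k=q_k(P)$ and $R:=\sum_k\mathbb E[s_kq_k]$. Given $(g_j)_{j\ne k}$, the mean of $g_k$ is $2\varphi(t_k)(b_k-m_k)/D_k$. Since $\mathbb E\zeta_k=0$, (3.2) gives

$$\operatorname{tr}(PN)=\sum_k\mathbb E[g_k\zeta_k]=-\sum_k2\varphi(t_k)\,\mathbb E[\zeta_k\partial_kw]+O(R).\tag{3.4}$$

We bound this in two ways.

First replace $\partial_kw$ by $p_k(x)$, at a cost $O(R)$. The main term becomes $\mathbb E\langle p,Ag\rangle$ for a matrix $A$ with $\|A\|_{\rm op}\le1$. Covariance domination and the contraction principle give

$$\int\sup_{t\in\mathcal T}\langle t,Az\rangle\,d\gamma(z)\le\int\sup_{t\in\mathcal T}\langle t,z\rangle\,d\gamma(z)\le CM\sqrt{\log(en)}.$$

By Proposition 1.1 (ii), replacing $\gamma$ by the law of $g$ adds at most $C\sqrt{vH}$. Hence $\operatorname{tr}(PN)\le C\lambda\omega v+CR$.

For the second bound, take an independent $\tilde g\sim\gamma$. Set $g':=g-Pg+P\tilde g$ and $x'_k:=\operatorname{sign}(g'_k-t_k)$. The Markov kernel from $x$ to $x'$ preserves $\pi$. So both $x$ and $x'$ have entropy at most $CH$ relative to $\pi$. By (3.1), $w$ has a convex $\sqrt H$-Lipschitz extension. Proposition 1.1 (i) and (3.1) therefore give

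$$CH\ge\mathbb E[w(x')-w(x)]\ge\sum_k\mathbb E\big[\partial_kw\,(x'_k-x_k)-r_k|x'_k-x_k|\big].\tag{3.5}$$

Condition on $(g_j)_{j\ne k}$, and note that $g'_k=(1-P_{kk})g_k-\zeta_k+(P\tilde g)_k$. Suppose for a moment that $g_k$ is conditionally standard normal. Then $g'_k$ is normal with mean $-\zeta_k$ and variance $1-P_{kk}+P_{kk}^2\ge3/4$. So the conditional mean of $x'_k-x_k$ is

$$-2\varphi(t_k)\zeta_k+O(\zeta_k^2+P_{kk}).$$

The conditional probability of $x'_k\ne x_k$ is $O(q_k)$. This is trivial if $P_{kk}>1/2$. Otherwise, the event requires $g_k$ to lie between $t_k$ and $(t_k+\zeta_k-(P\tilde g)_k)/(1-P_{kk})$. Both estimates are uniform in $t_k$, because $\varphi(t)$ and $t\varphi(t)$ are bounded.

The actual conditional density of $g_k$ relative to the normal law is $(1+x_kb_k)/(1+x_km_k)=1+O(\lambda)$. This preserves the probability bound and changes the mean by $O(\lambda q_k)$.

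Finally, $\mathbb E|Pg|^2=d+\operatorname{tr}(PN)\le2d$, so $\mathbb E|\zeta|^2\le6d$. Combining (3.4) and (3.5) gives $\operatorname{tr}(PN)\le CH+C\lambda d+CR$. $\square$

*Proof of Proposition 3.2.* By Lemma 3.3, we may assume that $\omega$ is below a small absolute constant. Put $\epsilon:=\omega^{1/9}$, $\tau:=\omega^{1/3}$ and

$$G:=\{k:\ D_k\ge\epsilon,\ \mathbb Er_k\le\lambda\rho/\epsilon\}.$$

We use Lemma 3.1 repeatedly. Since $(\partial_kw)^2\le2p_k^2+2r_k^2$, the coordinates with $D_k<\epsilon$ contribute at most $2\epsilon H+C\rho H$ to $\alpha_B^2$. Those with $\mathbb Er_k>\lambda\rho/\epsilon$ satisfy $\sum D_k\le C\epsilon v$. Hence $\alpha_B^2\le C\epsilon H$. Moreover,

$$\sum_{k\in G}\mathbb Es_k^2\le\frac{C\rho H}\epsilon,\qquad\sum_{k\in G}(\mathbb Es_k)^2\le\frac{C\rho^2H}{\epsilon^2}.\tag{3.6}$$

We show that $\Psi(N_G)\le C\tau H$. Projections on $\mathbb R^G$ are extended by zero.

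*Eigenvalues above $\tau$.* By duality, Lemma 3.4 gives

$$\log\mathbb Ee^{\sum h_k(x_k)}\le C\rho H/\delta+(1-\delta)\sum_k\log\mathbb Ee^{h_k(x_k)/(1-\delta)}.$$

Choose $e^{h_k(x_k)}=\mathbb E[e^{a_kg_k}|x_k]$. Jensen's inequality yields

$$\log\mathbb Ee^{\langle a,g\rangle}\le\frac{C\rho H}\delta+\frac{|a|^2}{2(1-\delta)}.$$

Exponentiate, and integrate over $a$ centered Gaussian with covariance $\delta P$, where $P$ is a projection of rank $d$. By Jensen's inequality again,

$$\frac\delta2\,\mathbb E|Pg|^2\le\frac{C\rho H}\delta-\frac d2\log\Big(1-\frac\delta{1-\delta}\Big).$$

Thus $\operatorname{tr}(PN)\le C_1\delta d+C\rho H/\delta^2$. Take $\delta=\tau/(2C_1)$, which is allowed because $\lambda\le\tau^3$ and $\tau$ is small. Take for $P$ the spectral projection of $N_G$ on $(\tau,\infty)$. It follows that the eigenvalues above $\tau$ have sum at most $C\tau H$.

*Eigenvalues in $(0,\tau]$.* Call them $e_1\ge e_2\ge\cdots$. Let $P_\theta$ be the spectral projection of $N_G$ on $(\theta,\tau]$, and let $d_\theta$ be its rank. Put $W:=\int_0^\tau P_\theta\,d\theta$, so that

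$$\|W\|_2^2=\sum e_i^2=\int_0^\tau\operatorname{tr}(P_\theta N)\,d\theta.$$

By Cauchy–Schwarz,

$$\int_0^\tau\min(d_\theta,\omega v)\,d\theta\le\sqrt{\omega v}\,\|W\|_2,\qquad\int_0^\tau\sqrt{d_\theta}\,d\theta=\sum_ie_i(\sqrt i-\sqrt{i-1})\le\sqrt{\log(en)}\,\|W\|_2.\tag{3.7}$$

Set

$$h_k(g):=\int_0^\tau|(P_\theta g)_k|\,d\theta,\qquad a_k:=\int_0^\tau\sqrt{(P_\theta)_{kk}}\,d\theta.$$

Then $\gamma(h_k)\le a_k$, and $|a|\le\sqrt{\log(en)}\|W\|_2$ by Minkowski's inequality and (3.7).

Expanding in an eigenbasis shows that $h_k$ is Lipschitz with constant $\sqrt{(W^2)_{kk}}$. The Gaussian Poincaré inequality gives $\int|h-\gamma(h)|^2d\gamma\le\|W\|_2^2$. The vector-valued map $h$ is $\tau$-Lipschitz. So Proposition 1.1 (ii) gives

$$\big(\mathbb E|h(g)-\gamma(h)|^2\big)^{1/2}\le\|W\|_2+C\tau\sqrt H.$$

Furthermore,

$$\int_0^\tau q_k(P_\theta)\,d\theta\le2a_k+|h_k(g)-\gamma(h_k)|+W_{kk}|g_k|,$$

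and all these terms vanish outside $G$. Integrate Lemma 3.5 in $\theta$, and use (3.6), (3.7) and Cauchy–Schwarz:

$$\|W\|_2^2\le C\tau H+C\Big(\sqrt\omega+\frac\omega\epsilon\Big)\sqrt H\,\|W\|_2+C\sqrt{\frac{\omega H}\epsilon}\,\big(\|W\|_2+\tau\sqrt H\big).$$

As $\omega/\epsilon\le\tau$, this gives $\|W\|_2^2\le C\tau H$. Hence $\Psi(N_G)\le C\tau H$.

On $G$ we have $c_k^2\ge c\epsilon$. By the min–max principle, the positive eigenvalues of $V_G$ are at most $C/\epsilon$ times those of $N_G$. Thus $\Psi(V_G)\le C\epsilon^{-2}\tau H=C\epsilon H$. Lemma 3.3 completes the proof. $\square$

### 3.3 A maximum principle

**Proposition 3.6.** For even admissible functions $w_1,w_2$,

$$\log\frac{\mathbb Ee^{-w_1(\varepsilon)}\,\mathbb Ee^{-w_2(\varepsilon)}}{\mathbb Ee^{-w_1(\varepsilon)-w_2(\varepsilon)}}\le CH\omega^{1/18}\log\big(1+\sqrt{n/v}\big).$$

We prove that the free energy at fixed mean, familiar from Plefka's work [11], is nearly subadditive. In Gaussian space, such subadditivity is closely related to the equal-barycenter inequality of [9] and the subadditive codimension of [14]. No novelty is claimed for the Gaussian case.

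*Proof.* For $m\in[-1,1]^n$, let $\pi_m$ be the product measure with mean $m$. Define

$$U_w(m):=\min\{\nu(w)+K(\nu|\pi_m):\ \nu\text{ has mean }m\}.$$

Then $U_w=\Lambda_w^*-\Lambda_0^*$, where $\Lambda_w^*$ is the Legendre transform of $\Lambda_w(y)=\log\sum_xe^{\langle y,x\rangle-w(x)}$. A finite closed convex function on a polytope is continuous, so $U_w$ is continuous. It equals $w$ at the vertices. If $w$ is even, then $U_w(0)=-\log\mathbb Ee^{-w(\varepsilon)}$.

On the relative interior of each face, $U_w$ is smooth. There, with $D=\operatorname{diag}(D_k)$,

$$D^{1/2}\,\nabla^2U_w\,D^{1/2}=(I+V)^{-1}-I,\tag{3.8}$$

where $I+V$ is the correlation matrix of the Gibbs measure on that face with mean $m$.

Put $\Delta:=\sum_k(1-m_k^2)$ and $\phi(s):=\log(1+\sqrt{s/v})$. For $\kappa>0$, let

$$\Theta:=U_{w_1+w_2}-U_{w_1}-U_{w_2}-\kappa\phi(\Delta).$$

It vanishes at the vertices. Suppose that its maximum is attained in the relative interior of a face of positive dimension. Let $A_{12},A_1,A_2$ be the three matrices (3.8) at that point. Since $\phi$ is concave,

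$$A_{12}\preceq A_1+A_2-R,\qquad R:=2\kappa\phi'(\Delta)D.\tag{3.9}$$

The function $T(A):=\operatorname{tr}[A(I+A)^{-1}]$ is increasing and concave on $\{A\succ-I\}$. It vanishes at $A_{12},A_1,A_2$, because correlation matrices have unit diagonal. Set $A:=A_{1,+}+A_{2,+}$ and $Y:=I-(I+A)^{-2}$. Since $(I+A)^{-1}\preceq(I+A_{i,+})^{-1}$, we have $T(A)\le T(A_{1,+})+T(A_{2,+})$. By (3.9) and concavity at $A$,

$$0\le T(A_{1,+})+T(A_{2,+})-\operatorname{tr}\big[(I-Y)(A_{1,-}+A_{2,-}+R)\big].\tag{3.10}$$

Let $V_i$ correspond to $A_i$. The nonzero eigenvalues of $A_{i,-}$ are $s/(1+s)$, where $s$ runs over the positive eigenvalues of $V_i$. Also $T(A_{i,+})=\operatorname{tr}V_{i,-}=\operatorname{tr}V_{i,+}$. Consequently,

$$T(A_{i,+})-\operatorname{tr}A_{i,-}=\sum_s\frac{s^2}{1+s}\le2\Psi(V_i),\qquad\|A_{i,-}\|_2^2\le2\Psi(V_i).$$

By Weyl's inequality, the $(2j-1)$-th largest eigenvalue of $A$ is at most the sum of the $j$-th largest eigenvalues of $A_{1,+}$ and $A_{2,+}$. The function $a/(1+a)$ is increasing and subadditive, and $1-(1+a)^{-2}\le2a/(1+a)$. Hence

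$$\|Y\|_2\le C(\|V_{1,-}\|_2+\|V_{2,-}\|_2)\le C\alpha.$$

Inserting Proposition 3.2 into (3.10), we obtain

$$\operatorname{tr}R\le C\alpha\sqrt H\,\omega^{1/18}+C\alpha\|R\|_2.$$

Now $\alpha\le\lambda\sqrt\Delta$ and $\|D\|_2\le\sqrt\Delta$. So the last term is at most $C\lambda\operatorname{tr}R\le\frac12\operatorname{tr}R$. On the other hand,

$$\operatorname{tr}R=2\kappa\Delta\phi'(\Delta)\ge\frac{\kappa\alpha}{2\sqrt H}.$$

Since $\alpha>0$, we get $\kappa\le C_2H\omega^{1/18}$. For $\kappa=2C_2H\omega^{1/18}$, the maximum is therefore attained at a vertex. Thus $\Theta(0)\le0$. $\square$

### 3.4 Proofs of Theorem 2.1 and Corollary 2.2

*Proof of Theorem 2.1.* By symmetry, $S$ has the law of $\sum\varepsilon_kX_k$. Given $X=(X_k)$, the functions $w_i(x):=\lambda F_i(\sum x_kX_k)$ are even and admissible for $\mathcal T=\{(x^*(X_k))_k:\|x^*\|\le1\}$. As parameters we take $M_X$ and $v_X:=v+\sigma_X^2$. Note that $\mathbb Ev_X\le Cv$.

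Put $u_i:=-\log\mathbb E_\varepsilon e^{-w_i}$ and $u_{12}:=-\log\mathbb E_\varepsilon e^{-w_1-w_2}$. Proposition 3.6 gives

$$u_{12}\le u_1+u_2+C\lambda^2v_X^{17/18}\big((\lambda v_X+M_X)\sqrt{\log(en)}\big)^{1/18}\log(2n/v).$$

By the inequalities of Jensen and Hölder,

$$-\log\mathbb Ee^{-u_{12}}\le\mathbb Eu_1+\mathbb Eu_2+C\lambda^2v\,\omega^{1/18}\log(2n/v).$$

Since $\rho\le2$, we have $\rho\le C\omega^{1/18}$. It therefore remains to prove, for $u=u_i$, that

$$\log\mathbb Ee^{-(u-\mathbb Eu)}\le C\rho\lambda^2v.\tag{3.11}$$

Write $w=w_i$, and define $w^{(k)}$ and $u^{(k)}$ by setting $X_k=0$. Then $|u-u^{(k)}|\le\lambda$. By convexity, the average of $w$ over $x_k$ exceeds $w^{(k)}$ by some $\delta_k\in[0,r_k]$. For the Gibbs measure $\mu$ with $y=0$,

$$e^{u-u^{(k)}}=\mu\big(e^{\delta_k}/\cosh\partial_kw\big),$$

so that $|u-u^{(k)}|\le C\mu(s_k)$. All the $D_k$ equal 1, by evenness. Hence Lemma 3.1 (b) gives

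$$\sum_k(u-u^{(k)})^2\le\mathcal V:=C\lambda^2(M_X+\lambda v_X).$$

For $0<t\le1$, let $\mathbb P_t\propto e^{-tu}\mathbb P$ and $k(t):=K(\mathbb P_t|\mathbb P)$. The modified logarithmic Sobolev inequality [1, Theorem 6.6] and the variational formula for entropy give

$$k(t)\le t^2\,\mathbb E_t\mathcal V\le\tfrac{t^2}2\big(k(t)+\log\mathbb Ee^{2\mathcal V}\big).$$

By Proposition 1.1 (iv) and Cauchy–Schwarz, $\log\mathbb Ee^{2\mathcal V}\le C\rho\lambda^2v$. Hence $k(t)\le Ct^2\rho\lambda^2v$. The left side of (3.11) equals $\int_0^1k(t)t^{-2}dt$, which proves (3.11). $\square$

*Proof of Corollary 2.2.* Fix $a>2/t$. Apply Theorem 2.1 with $F_i=\operatorname{dist}(\cdot,A_i)$ and $\lambda=a\sqrt{h/v}$. By (2.2), its hypotheses hold for large $n$, and the error in the exponent is $o(h)$. With $p_i:=\mathbb P(S\in A_i)$, we get for large $n$

$$\mathbb P(S\in A_1^\delta\cap A_2^\delta)\ge p_1p_2e^{-o(h)}-e^{-ath}\ge p_1p_2e^{-o(h)}(1-e^{2-at}).$$

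Letting $a\to\infty$ proves (i).

For (ii), apply (i) with $v=n$ and $h$ fixed. Pairs with $p_1p_2<e^{-h}$ cause an error of at most $e^{-h}$, and $h$ is arbitrary. $\square$

### 3.5 Proof of Theorem 2.5

We build a supremum $Q$ whose fluctuations are spread over many scales. We then show that $-Q$ is also nearly a supremum, up to a small additive constant.

*Construction.* Let $\ell:=\log n$, $L:=6\sqrt{\log\ell}$ and $d_j:=\lceil\ell^6\rceil^j$. Let $J$ be the largest index with $d_J\le n^{1/8}$, and put $\eta:=J^{-1/2}$. Thus $J\asymp\ell/\log\ell$.

Choose an odd $\mathcal C^2$ function $\chi$, equal to the identity on $[-L,L]$, with $|\chi|\le2L$, $0\le\chi'\le1$ and $|\chi''|\le1$. On $\mathbb R^J$, define

$$\psi(y):=\chi\Big(\eta\sum_j\chi(y_j)\Big),\qquad e(y):=\psi(y)-\eta\sum_jy_j.$$

Then $|\nabla e|\le1$ and $\|\nabla^2e\|_{\rm op}\le2$. Both $e$ and $\nabla e$ vanish outside a set of Gaussian measure at most $2(J+1)e^{-L^2/2}\le\ell^{-16}$.

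The observations $x_k=(x_{k,j})_{j\le J}$ are i.i.d. standard Gaussian in $\prod_j\mathbb R^{d_j}$. For a family $u=(u_j)$ of unit vectors, write $u\cdot x_k:=(\langle u_j,x_{k,j}\rangle)_j$. Set

$$T(u,x):=\sum_k\psi(u\cdot x_k),\qquad Q(x):=\max_uT(u,x),\qquad\Sigma_j:=\sum_kx_{k,j}.$$

Call *cells* the open cubes of the grid of mesh $n^{-4}$ through the origin. A sample $x$ is *typical* if the following hold for all $j$.

- **(T1)** All $|x_k|\le n$, and the $2n$ points $\pm x_k$ lie in distinct cells.
- **(T2)** $\frac12\sqrt{nd_j}\le|\Sigma_j|\le2\sqrt{nd_j}$.
- **(T3)** $\sum_{k\in I}|\langle a,x_{k,j}\rangle|\le5|I|\sqrt\ell$ whenever $|a|=1$ and $|I|\ge d_J$.
- **(T4)** The function $Y_j(u_{\le j}):=\max_{u_{>j}}T(u,x)-\eta\sum_{i\le j}\langle u_i,\Sigma_i\rangle$ has oscillation at most $\ell^{-6}\sqrt{nd_j}$.

These properties are invariant under permutations of the sample and under $x\mapsto-x$.

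*Step 1: the sample is typical with probability tending to one.* This is immediate for (T1) and (T2). For (T3), an $s\times d_j$ Gaussian matrix with $s\ge d_j$ has norm at most $2\sqrt s+3\sqrt{s\ell}$, except with probability $e^{-9s\ell/2}$. A union bound over $I$ and $j$ concludes.

For (T4), we use $n^{-3}$-nets of the first $j$ spheres. Their product has cardinality at most $e^{Cd_j\ell}$. When all $|x_k|\le n$, passing to these nets changes the sums below by $O(1)$. Put

$$\Lambda(x)^2:=\max_u\sum_k|\nabla e(u\cdot x_k)|^2.$$

Hoeffding's inequality on the net gives $\Lambda^2\le2n\ell^{-16}$ with probability tending to one. Since $\Lambda$ is 2-Lipschitz, $\|\Lambda\|_{L^q}\le C\sqrt n\,\ell^{-8}$ for $2\le q\le n^{1/4}$.

Condition on $(\Sigma_i)_{i>j}$. The sample is then standard Gaussian on an affine subspace. On this subspace, the gradient in $x$ of

$$Y_j(u_{\le j})=\max_{u_{>j}}\Big\{\eta\sum_{i>j}\langle u_i,\Sigma_i\rangle+\sum_ke(u\cdot x_k)\Big\}$$

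has norm at most $\Lambda$. By rotation invariance, the conditional mean of $Y_j(u_{\le j})$ does not depend on $u_{\le j}$. By Proposition 1.1 (iii), the deviation from this mean exceeds $C\sqrt{qn}\,\ell^{-8}$ with probability at most $e^{-q}$. Take $q$ a large multiple of $d_j\ell$. A union bound over the net and over $j$ proves (T4).

*Step 2: a bound on the remainder.* Let $x$ be typical. Suppose that $u$ maximizes $T(\cdot,x)$ when its first $j-1$ components are held fixed. By (T4), $\eta(|\Sigma_j|-\langle u_j,\Sigma_j\rangle)\le\ell^{-6}\sqrt{nd_j}$. With (T2), this gives

$$\big|u_j-\Sigma_j/|\Sigma_j|\big|\le\ell^{-2}.\tag{3.12}$$

Now let $x,z$ be typical, and let $u$ maximize $T(\cdot,z)$. Let $s$ be the number of indices $k$ for which $x_k$ and $z_k$ lie in different cells. We claim that

$$Q(x)-T(u,x)\le\beta s+9Ld_J,\qquad\beta:=C\eta L.\tag{3.13}$$

The other indices contribute $O(n^{-2})$ to all comparisons between $x$ and $z$. If $s<d_J$, the claim follows from $|\psi|\le2L$.

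Otherwise, let $j$ be the largest index with $\sqrt{nd_j}\le s$, or $j=0$ if there is none. Let $u'$ maximize $T(\cdot,x)$ subject to $u'_{\le j}=u_{\le j}$. By (T2), (T4) and the geometric growth of the $d_i$,

$$Q(x)-T(u',x)\le C\eta s.$$

For $i\ge j+2$ we have $\sqrt{nd_i}\ge\ell^3s$, while (T3) gives $|\Sigma_i(x)-\Sigma_i(z)|\le Cs\sqrt\ell$. Hence $|u'_i-u_i|\le3\ell^{-2}$ by (3.12). Since $T(u',z)\le T(u,z)$,

$$\begin{aligned}T(u',x)-T(u,x)&\le[T(u',x)-T(u,x)]-[T(u',z)-T(u,z)]\\&\le8\eta Ls+C\eta J\ell^{-2}s\sqrt\ell+1.\end{aligned}$$

The first term bounds the effect of level $j+1$, using $|\chi|\le2L$. The second bounds the higher levels, using (T3). As $J\le\ell$, (3.13) follows.

*Step 3: the two classes.* Let $\mathcal F_1$ consist of the functions $\xi\mapsto\psi(u\cdot\xi)/(3L)$, with $u$ in the net. On typical samples, $3LZ_1=Q+O(1)$.

Only finitely many $n$-tuples of cells contain a typical sample. In each, choose a typical sample $z$ and a maximizer $u(z)$. Let $\mathcal F_2$ consist of the functions $f_z/(3L)$, where

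$$f_z(\xi):=\beta\sum_k\big(\mathbf 1\{\xi\in\operatorname{cell}(z_k)\}-\mathbf 1\{\xi\in\operatorname{cell}(-z_k)\}\big)-\psi(u(z)\cdot\xi).$$

All functions in $\mathcal F=\mathcal F_1\cup\mathcal F_2$ are odd, so the vectors $X_k$ are symmetric. They are bounded by 1 for large $n$.

Let $x$ be typical, and reorder $z$ so that common cells have the same index. By (3.13),

$$\sum_kf_z(x_k)\le\beta(n-s)-T(u(z),x)\le\beta n-Q(x)+9Ld_J.$$

The same bound holds for $-f_z$, which corresponds to $(-z,-u(z))$. If $z$ represents the cells of $x$, the sum is at least $\beta n-Q(x)$. Therefore, on typical samples,

$$3LZ_2=\beta n-Q+o(\sqrt n).\tag{3.14}$$

We have $\gamma(\psi^2)\to1$, and each cell has probability at most $n^{-4}$. So $\sigma^2\sim n/(9L^2)$. Hoeffding's inequality on the net gives $\mathbb EQ\le CL\sqrt{nd_J\ell}$. Since $3L\|S\|\le Q+\beta n$ always, we get $M\le C\eta n$. These are the stated bounds on $\sigma^2$ and $M/\sigma^2$.

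*Step 4: the limit.* The function $Q-\eta\sum_j|\Sigma_j|$ is $2\sqrt n$-Lipschitz. By (3.12), its gradient has norm at most $\Lambda+\sqrt n\,\ell^{-2}$ at almost every typical sample. By the Gaussian Poincaré inequality, its variance is $o(n)$.

The variables $|\Sigma_j|/\sqrt n$ are independent chi variables. Their variances tend uniformly to $1/2$, and their centered fourth moments are bounded. By Lyapunov's theorem, $(Q-\mathbb EQ)/\sqrt n$ converges in law to $\Gamma$. Together with $3LZ_1=Q+O(1)$, (3.14) and $3L\sigma\sim\sqrt n$, this proves the theorem. $\square$
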